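# The Approximation Threshold of Ground-Set-Cost Budgeted Maximum Coverage with Bounded Hyperedge Size and Cost Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ground-set-cost budgeted maximum coverage problem (GBMC), one selects hyperedges so that the covered vertices have maximum total profit and their total cost respects a budget. Van Heuven van Staereling, de Keijzer and Schäfer asked what can be achieved when the hyperedges are small, and what can be achieved when the costs are uniform. We determine the approximation threshold when the hyperedges have size at most $\ell$ and the costs lie in $[1,\Delta]$, for all constants $\ell\ge 3$ and $\Delta\ge 1$. Let $\Lambda=1+(\ell-2)\Delta$. Our results hold for every constant $\varepsilon>0$: (i.) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves the factor $1/\Lambda+\varepsilon$. (ii.) A randomized polynomial-time algorithm achieves $1/\Lambda-\varepsilon$. In particular, the threshold for uniform costs is $1/(\ell-1)$. (iii.) Under the same assumption, if the hyperedge size is unrestricted, then the factor $n^{-(1-\varepsilon)}$ cannot be achieved on $n$ vertices, even with uniform costs.

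**Keywords** Maximum coverage problem · Hardness of approximation · Hypergraphs · Uniform costs · Randomized rounding

## 1 Introduction

An instance of GBMC consists of a hypergraph $G=(V,E)$, a cost $c(v)\ge 0$ and a profit $p(v)\ge 0$ for each vertex, and a budget $B$. For $T\subseteq E$, let $c(T)$ and $p(T)$ be the total cost and profit of the vertices in $\cup T$. The task is to maximize $p(T)$ subject to $c(T)\le B$. We denote the optimal value by $\mathrm{OPT}$.

The problem was introduced by van Heuven van Staereling, de Keijzer and Schäfer [1]. They give a constant-factor approximation for graphs and an FPTAS for Berge-acyclic hypergraphs, that is, hypergraphs whose incidence graph is a forest. They also show, by an argument of Huang, that the exponential time hypothesis excludes a constant factor on 3-uniform hypergraphs. Their paper closes with two questions: which factors are achievable on $\ell$-uniform hypergraphs, and do uniform costs allow better factors?

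Huang's reduction makes the profitable vertices free and charges for all others. It therefore says nothing about instances with comparable costs. We study these instances. We say that an instance has *rank* at most $\ell$ if all hyperedges have at most $\ell$ vertices. It has *cost ratio* at most $\Delta$ if, after scaling, all costs lie in $[1,\Delta]$. Throughout, we write

$$\Lambda=1+(\ell-2)\Delta .$$

The following example shows where this quantity comes from.

**Example 1** Let $\ell\ge3$, and take $s$ vertices of cost $\Delta$ and profit $0$. Extend each $(\ell-1)$-subset of them to a hyperedge by adding a private vertex of cost $1$ and profit $1$. Let $B$ be the total cost of all vertices. Then $\mathrm{OPT}=\binom{s}{\ell-1}=(1-o(1))B$ as $s\to\infty$, because the expensive vertices are heavily shared.

On the other hand, a Berge-acyclic set of $j\geq 1$ hyperedges covers more than $(\ell-2)j$ expensive vertices. It has profit $j$ and cost more than $\Lambda j$. Acyclic solutions thus obtain at most $(1/\Lambda+o(1))\,\mathrm{OPT}$.

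In this example the dense structure is easy to see. We show that it can be hidden so well that no efficient algorithm improves on the acyclic rate of $\Lambda$ units of cost per unit of profit. We also show that the resulting factor is attainable on every instance.

**Theorem 1** *Fix an integer $\ell\ge3$, a rational $\Delta\ge1$ and $\varepsilon>0$. GBMC with rank at most $\ell$ and cost ratio at most $\Delta$ has a randomized polynomial-time $(1/\Lambda-\varepsilon)$-approximation algorithm. It has no randomized polynomial-time $(1/\Lambda+\varepsilon)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Our Contributions** All lower bounds below assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. We prove the lower bound of Theorem 1 in Section 2. It holds for $\ell$-uniform hypergraphs with profits in $\{0,1\}$, and even if the budget has to be met only in expectation. If the algorithm may spend $\beta B$, the bound becomes $\beta/\Lambda+\varepsilon$. As a consequence, 3-uniform GBMC has no constant-factor approximation.
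2. We give the matching algorithm in Section 3. More generally, it obtains $(\beta/\Lambda-\varepsilon)\,\mathrm{OPT}$ in expectation with budget $\beta B$, for every constant $\beta\in[1,\Lambda/2]$. The trade-off between budget and profit is therefore determined on this whole range.
3. We show in Section 4 that uniform costs are of almost no help when the rank is unbounded. The trivial factor $1/n$ cannot be improved to $n^{-(1-\varepsilon)}$.

Together, these results answer the question of [1] on uniform costs for every fixed rank $\ell\ge3$ and for unbounded rank. They answer the question on $\ell$-uniform hypergraphs for every fixed cost ratio. They do not determine the threshold for graphs with uniform costs, or the best non-constant factor for fixed rank and unrestricted costs.

**Related Work** The lower bounds in [1] are $1-1/e+\varepsilon$ in general, assuming $\mathrm{P}\neq\mathrm{NP}$, and an almost polynomial factor for rank 3, which comes from Manurangsi's theorem on Densest $k$-Subgraph [2] under the exponential time hypothesis. Both reductions use vertices of cost zero. On graphs, GBMC is essentially the undirected 1-neighbour knapsack problem of Borradaile, Heeringa and Wilfong [3], who prove $(1-1/e+\varepsilon)$-hardness for general costs. We know of no earlier tight bound for uniform costs and any rank $\ell\geq3$.

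Our lower bound starts from a PCP theorem of Minzer and Zheng [4] and sparsifies it by random sampling, a method that goes back to Trevisan [5]. The closest earlier work is that of Lee and Manurangsi [6]. They observed that sampling from an instance with nearly optimal soundness gives a sharp constant for bounded-degree 2-CSP. Lee, Svensson and Thiery [7] extended this to higher arity. These arguments take a union bound over assignments, which have one label per variable. In GBMC a solution may buy many labels per variable and distribute them unevenly. Manurangsi [8] handles multiple labels in the sampling of Min-Rep instances, up to constant factors. We need a bound with the exact leading constant for all sets of labels simultaneously (Lemma 4).

Our algorithm uses the decomposition of an optimal solution into stars from [1, Lemma 10]. It then rounds a linear program and discards outcomes that exceed the budget, as in Kulik, Shachnai and Tamir [9]. The new ingredient is a rounding at two different rates, which avoids the usual loss from overlapping stars. Section 4 uses randomized products in the style of Berman and Schnitger [10].

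**Preliminaries** We write $[a]=\{1,\dots,a\}$, $z^+=\max\{z,0\}$ and $n=|V|$. A randomized $\rho$-approximation algorithm always returns a feasible solution and has expected profit at least $\rho\,\mathrm{OPT}$.

We use the following form of the Chernoff bound. If $X$ is a sum of independent $0/1$ variables with $\mathbb E X\le\mu$, then for all $t>0$,

$$\Pr[X\ge t]\le (e\mu/t)^t. \tag{1}$$

We also use the Efron–Stein inequality [11, Theorem 3.1]. If $F$ is a function of independent variables, and $F_i$ is obtained by resampling the $i$th variable, then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F_i)^2$.

An instance $\Psi$ of $r$-CSP over the alphabet $[R]$ is a list of constraints, each of which is a predicate on $r$ distinct variables. Its value $\mathrm{val}(\Psi)$ is the largest fraction of constraints satisfied by an assignment.

**Theorem 2** (Minzer and Zheng [4, Theorem 1.4]) *For every $r\ge2$ and $\eta>0$ there are arbitrarily large constants $R$ for which it is NP-hard to distinguish $r$-CSP instances over $[R]$ with $\mathrm{val}(\Psi)\ge1-\eta$ from those with $\mathrm{val}(\Psi)\le R^{-(1-\eta)(r-1)}$.*

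## 2 A lower bound for GBMC with bounded rank and cost ratio

In this section we prove the following strengthening of the lower bound in Theorem 1.

**Theorem 3** *Fix an integer $\ell\ge3$, rationals $\Delta,\beta\ge1$, and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns a set $T$ with*

$$\mathbb E\,c(T)\le\beta B\qquad\text{and}\qquad \mathbb E\,p(T)\ge(\beta/\Lambda+\varepsilon)\,\mathrm{OPT}$$

*on all $\ell$-uniform instances with costs in $\{1,\Delta\}$ and profits in $\{0,1\}$.*

We first establish a gap for an auxiliary problem on coloured hypergraphs in Section 2.1. We translate it to GBMC in Section 2.2.

### 2.1 Spanning Many Colours with Few Vertices

**Definition 1** A *coloured $r$-graph* consists of a vertex set $W$, a set of $Q$ colours, and for each colour a family of $r$-subsets of $W$, called the edges of that colour. A set $U\subseteq W$ *spans* a colour if it contains an edge of that colour. We write $\mathrm{col}(U)$ for the number of colours that $U$ spans.

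A connected Berge-acyclic $r$-uniform hypergraph on $U$ has $(|U|-1)/(r-1)$ edges. The next lemma says that it is hard to span substantially more colours than this, even when a very small set spans almost all of them.

**Lemma 4** *For every $r\ge2$ and $\delta\in(0,1)$ there are a constant $R$ and a randomized polynomial-time reduction from SAT to coloured $r$-graphs with at most $R^r$ edges of each colour, such that:*

1. *If the formula is satisfiable, then some $U\subseteq W$ has $|U|\le\delta Q$ and $\mathrm{col}(U)\ge(1-\delta)Q$.*
2. *If the formula is unsatisfiable, then with probability at least $9/10$,*
$$\mathrm{col}(U)\le\frac{|U|}{r-1}+\delta Q\qquad\text{for all }U\subseteq W.$$

The constant $r-1$ comes from a counting argument. Each vertex of $U$ multiplies the number of candidate sets by about $R$, while each spanned colour is an event of probability about $R^{-(r-1)}$.

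**Proof** Choose the constants in the following order:

$$\eta=\delta/6,\qquad D=\lceil 4r/\eta\rceil,\qquad L=\lceil 2erD/\eta\rceil .$$

Then take $R$ from Theorem 2 with $R^\eta\ge eL^r/\eta$. Let $\Psi$ be the $r$-CSP instance obtained from the formula, and let $m$ be its number of constraints. Repeating all constraints equally often preserves the value, so we may assume that $m$ is as large as we like, and in particular that $m\ge2$.

*Construction.* A variable $x$ that occurs in $\deg(x)$ constraints receives the *copies* $(x,i)$ for $i\in[\deg(x)]$. There are $N=rm$ copies in total. The vertices are the triples $(x,i,a)$, where $(x,i)$ is a copy and $a\in[R]$ is a label.

Each constraint gives rise to $D$ colours, so $Q=Dm$. A colour that belongs to a constraint on $x_1,\dots,x_r$ *picks* a uniformly random copy $(x_j,i_j)$ of each of these variables. All picks are independent. The edges of this colour are the sets

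$$\{(x_1,i_1,a_1),\dots,(x_r,i_r,a_r)\}$$

for which $(a_1,\dots,a_r)$ satisfies the constraint. By the choice of $D$,

$$N\le\eta Q/4. \tag{2}$$

*Completeness.* Suppose that an assignment $A$ satisfies a $1-\eta$ fraction of the constraints. Let $U$ consist of the vertices $(x,i,A(x))$. Then $|U|=N\le\delta Q$, and $U$ spans all colours of all satisfied constraints.

*Soundness.* Suppose that $\mathrm{val}(\Psi)\le R^{-(1-\eta)(r-1)}$. We treat copies with many labels and copies with few labels separately.

**Claim 5** *With probability at least $1-2^{-3\eta Q/4}$, for every set $Z$ of at most $rQ/L$ copies, at most $\eta Q$ colours pick a copy in $Z$.*

*Proof of the claim.* A copy of $x$ can be picked by $D\deg(x)$ colours, each with probability $1/\deg(x)$. For fixed $Z$, the number of colours that pick a copy in $Z$ is therefore a sum of independent indicators with mean at most $D|Z|\le rDQ/L$. By (1), it reaches $\eta Q$ with probability at most

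$$\left(\frac{erD}{\eta L}\right)^{\eta Q}\le2^{-\eta Q}.$$

By (2), there are at most $2^{\eta Q/4}$ sets $Z$. $\diamond$

Call $U\subseteq W$ *light* if it contains at most $L$ labels of each copy.

**Claim 6** *With probability at least $1-e^{-\eta Q/4}$, every light set $U$ satisfies*

$$\mathrm{col}(U)\le\frac{|U|}{(1-2\eta)(r-1)}+\eta Q .$$

*Proof of the claim.* Fix a light set $U$. For a constraint $\phi$, let $q_\phi$ be the probability that $U$ spans a given colour of $\phi$.

Define a random assignment as follows. Independently for each variable, choose a uniformly random copy, and then a uniformly random label among those that $U$ contains for this copy. If there is none, use an arbitrary label. The variables of $\phi$ are distinct, so their copies have the same distribution as the picks of a colour of $\phi$. Hence the assignment satisfies $\phi$ with probability at least $q_\phi L^{-r}$. It follows that $\sum_\phi q_\phi\le L^r m\,\mathrm{val}(\Psi)$, and so

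$$\mathbb E\,\mathrm{col}(U)=D\sum_\phi q_\phi\le\mu:=L^rR^{-(1-\eta)(r-1)}Q .$$

Let $j=|U|$ and $t_j=\frac{j}{(1-2\eta)(r-1)}+\eta Q$. Since $t_j\ge\eta Q$ and $eL^r/\eta\le R^{\eta(r-1)}$, we have

$$e\mu/t_j\le R^{-(1-2\eta)(r-1)} .$$

Different colours are spanned independently. Thus (1) and $(1-2\eta)(r-1)\ge1/2$ give

$$\Pr[\mathrm{col}(U)\ge t_j]\le R^{-(1-2\eta)(r-1)t_j}\le R^{-j}R^{-\eta Q/2}.$$

There are at most $(NR)^j/j!$ vertex sets of size $j$. The probability that some light set violates the claim is therefore at most

$$\sum_{j\ge0}\frac{N^j}{j!}\,R^{-\eta Q/2}=e^NR^{-\eta Q/2}\le e^{-\eta Q/4},$$

where we used (2) and $R\ge e$. $\diamond$

Since $\eta Q\ge4rm\ge16$, the conclusions of both claims hold with probability at least $9/10$. Assume that they do, and let $U\subseteq W$ be arbitrary.

If $|U|>(r-1)Q$, the required bound is trivial. Otherwise, let $Z$ be the set of copies that have more than $L$ labels in $U$, so that $|Z|\le rQ/L$. Removing all labels of these copies from $U$ leaves a light set $U'$. A colour spanned by $U$ either picks a copy in $Z$ or is spanned by $U'$. Using $1/(1-2\eta)\le1+4\eta$, we conclude that

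$$\mathrm{col}(U)\le\mathrm{col}(U')+\eta Q\le(1+4\eta)\frac{|U|}{r-1}+2\eta Q\le\frac{|U|}{r-1}+6\eta Q .$$

As $6\eta=\delta$, this proves the lemma. $\square$

### 2.2 Proof of Theorem 3

Apply Lemma 4 with $r=\ell-1$ and a small rational $\delta>0$. As in Huang's reduction [1, Proposition 17], we add vertices that carry the profit, here one for each colour.

The vertices in $W$ have cost $\Delta$ and profit $0$. Each colour $g$ becomes a vertex of cost $1$ and profit $1$. For every edge $f$ of colour $g$, we create the hyperedge $f\cup\{g\}$, which has exactly $\ell$ vertices. The budget is $B=(1+\Delta\delta)Q$.

If the formula is satisfiable, select all hyperedges $f\cup\{g\}$ with $f\subseteq U$, where $U$ is the set from part 1 of Lemma 4. Their cost is at most $Q+\Delta\delta Q=B$, so $\mathrm{OPT}\ge(1-\delta)Q$.

Now suppose that the bound in part 2 of Lemma 4 holds. Let $T$ be any set of hyperedges, feasible or not, and let $U=W\cap\cup T$. Then $p(T)\le\mathrm{col}(U)$, so $|U|\ge(\ell-2)(p(T)-\delta Q)$. Hence

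$$c(T)=p(T)+\Delta|U|\ge\Lambda\,p(T)-(\Lambda-1)\delta Q,$$

and therefore

$$p(T)\le c(T)/\Lambda+\delta Q. \tag{3}$$

Consider an algorithm as in the theorem. In the first case, its expected profit is at least $(\beta/\Lambda+\varepsilon)(1-\delta)Q$. In the second case, taking expectations in (3) bounds its expected profit by $(\beta(1+\Delta\delta)/\Lambda+\delta)Q$. For sufficiently small $\delta$, these values differ by at least $\varepsilon Q/2$. All profits lie in $[0,Q]$, so the average over $O(1/\varepsilon^2)$ runs distinguishes the two cases with probability at least $9/10$. This places SAT in BPP. $\square$

Taking $\ell=3$, $\beta=1$ and $\Delta$ large gives the following.

**Corollary 7** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, GBMC on 3-uniform hypergraphs has no polynomial-time constant-factor approximation algorithm.*

## 3 An algorithm for GBMC with bounded rank and cost ratio

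We now show that Theorem 3 is tight. The case $\beta=1$ of the next theorem completes the proof of Theorem 1, since $\Lambda\ge2$.

**Theorem 8** *Fix an integer $\ell\ge3$, rationals $\Delta\ge1$ and $\beta\in[1,\Lambda/2]$, and $\varepsilon>0$. On instances of rank at most $\ell$ and cost ratio at most $\Delta$, a randomized polynomial-time algorithm returns a set $T$ that always satisfies $c(T)\le\beta B$ and has $\mathbb E\,p(T)\ge(\beta/\Lambda-\varepsilon)\,\mathrm{OPT}$.*

Throughout this section all costs lie in $[1,\Delta]$, and we set

$$\gamma=(\ell-2)\Delta=\Lambda-1\ge1,\qquad\theta=\beta/\Lambda\le\tfrac12,\qquad K=\lceil\Delta/\varepsilon\rceil .$$

We may assume that $\varepsilon<\theta$ and that $\varepsilon$ is rational. We prove the factor $\theta-2\varepsilon$, which suffices after halving $\varepsilon$.

### 3.1 A Linear Program over Stars

Two distinct vertices are *neighbours* if they lie in a common hyperedge. The other vertices of such a hyperedge have total cost at most $\gamma$.

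**Definition 2** A *piece* is one of the following.

- A vertex $v$ with $\{v\}\in E$. Its *base* is $\{v\}$.
- A *centre* $u$ together with between $1$ and $K$ neighbours of $u$, called *leaves*. One leaf is distinguished, and the *base* consists of $u$ and this leaf.

We write $v\in\sigma$ if $v$ is a vertex of the piece $\sigma$, and $c(\sigma)$ for the total cost of its vertices.

For every piece $\sigma$ we can fix hyperedges with the following properties.

- **(P1)** A hyperedge $h_\sigma$ contains the base of $\sigma$, and its other vertices cost at most $\frac\gamma2|\mathrm{base}(\sigma)|$ in total.
- **(P2)** For each $v\in\sigma$, a hyperedge $h_{\sigma,v}$ contains $v$, and its vertices outside $\mathrm{base}(\sigma)\cup\{v\}$ cost at most $\gamma$ in total.

For (P2), use $h_\sigma$ if $v$ is in the base, and otherwise a hyperedge that contains $v$ and the centre.

There are $O(n^{K+1})$ pieces, so the following linear program has polynomial size:

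$$\max\sum_v p(v)y_v\quad\text{s.t.}\quad\sum_\sigma c(\sigma)x_\sigma\le(1-\varepsilon)B,\qquad y_v\le\sum_{\sigma\ni v}x_\sigma,\qquad 0\le y_v\le1,\qquad x_\sigma\ge0 .$$

**Lemma 9** *The value of the linear program is at least $(1-2\varepsilon)\,\mathrm{OPT}$.*

**Proof** Let $S$ be the set of vertices covered by an optimal solution. A vertex of $S$ without a neighbour in $S$ is covered by a singleton hyperedge, so it is a piece. Cover the remaining vertices of $S$ by an inclusion-minimal set of pairs of neighbours in $S$. By minimality, these pairs form vertex-disjoint stars.

Split each star with $s$ leaves into $\lceil s/K\rceil$ pieces with the same centre. The extra copies of the centre cost at most $s\Delta/K\le\varepsilon s$, which is at most $\varepsilon$ times the cost of the leaves. We have thus covered $S$ by pieces of total cost at most $(1+\varepsilon)B$. Give the value $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$ to $x_\sigma$ for these pieces and to $y_v$ for $v\in S$, and set all other variables to zero. $\square$

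Fix an optimal solution $(x,y)$, and define

$$Y_v=\sum_{\sigma\ni v}x_\sigma,\qquad a_v=\sum_{\sigma:\,v\in\mathrm{base}(\sigma)}x_\sigma\le Y_v .$$

We may assume that $y_v=\min\{1,Y_v\}$. Since all costs are at least $1$,

$$\sum_\sigma x_\sigma\le\sum_vY_v\le\sum_vc(v)Y_v\le(1-\varepsilon)B. \tag{4}$$

### 3.2 Rounding at Two Rates

Our aim is to cover each vertex $v$ with probability at least $\theta y_v$. Once a base has been paid for, any vertex $v$ of its piece can be covered at an additional cost of at most $c(v)+\gamma\le\Lambda c(v)$. Bases must be paid for at a rate above $\theta$ to make up for overlaps. Buying all of their hyperedges at that rate would be too expensive, so we buy these at a lower rate.

Set $t=\frac75\theta$ and $t'=\frac65\theta$, and let

$$b_v=1-e^{-t'a_v},\qquad r_v=1-e^{-tY_v}\ge b_v .$$

We have $1-e^{-7z/5}\ge z$ for $z\in[0,\frac12]$, because the left side is concave and $e^{-7/10}<\frac12$. Hence $r_v\ge\theta y_v$. The number

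$$q_v=\frac{(\theta y_v-b_v)^+}{r_v-b_v}$$

therefore lies in $[0,1]$, where we set $q_v=0$ if the numerator vanishes. Algorithm $\mathcal R$ proceeds as follows.

1. For each piece $\sigma$ with $x_\sigma>0$, draw an independent exponential variable $\tau_\sigma$ of rate $x_\sigma$. The piece is *active* if $\tau_\sigma\le t$, and *bought* if $\tau_\sigma\le t'$.
2. For each vertex $v$, toss an independent coin with success probability $q_v$. The vertex is *added* if its coin succeeds, it lies in an active piece, and it is not in the base of a bought piece.
3. Let $T$ contain $h_\sigma$ for each bought piece $\sigma$. For each added vertex $v$, let $T$ also contain $h_{\sigma,v}$ for one active piece $\sigma\ni v$.
4. Return $T$ if $c(T)\le\beta B$, and $\emptyset$ otherwise.

Call a vertex *served* if it is added or lies in the base of a bought piece. Served vertices are covered by $T$. A vertex $v$ lies in an active piece with probability $r_v$, and in the base of a bought piece with probability $b_v$. The second event implies the first, so

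$$\Pr[v\text{ is added}]=(\theta y_v-b_v)^+,\qquad\Pr[v\text{ is served}]\ge\theta y_v. \tag{5}$$

Let $A$ be the union of the bases of the active pieces. By (P1) and (P2), $c(T)$ is at most

$$C:=\sum_{v\in A}c(v)+\frac\gamma2\sum_{\sigma\text{ bought}}|\mathrm{base}(\sigma)|+\Lambda\sum_{v\text{ added}}c(v).$$

**Lemma 10** $\mathbb E\,C\le(1-\varepsilon)\beta B$.

**Proof** A piece $\sigma$ is bought with probability at most $t'x_\sigma$, and $\sum_\sigma x_\sigma|\mathrm{base}(\sigma)|=\sum_va_v$. Using (5) and $c(v)\ge1$, we get $\mathbb E\,C\le\sum_vc(v)\psi_v$, where

$$\psi_v=(1-e^{-ta_v})+\frac\gamma2\,t'a_v+\Lambda(\theta y_v-b_v)^+ .$$

By (4), it suffices to show that $\psi_v\le\beta Y_v$. We distinguish two cases.

- Suppose that $\theta y_v\le b_v$. Since $\gamma\ge1$,
$$\psi_v\le\left(\tfrac75+\tfrac35\gamma\right)\theta a_v\le(1+\gamma)\theta a_v=\beta a_v\le\beta Y_v .$$

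- Suppose that $\theta y_v>b_v$. Then $b_v<\frac12$, so $z:=t'a_v<\ln2$. The function $1-e^{-z}$ is concave and vanishes at $0$. This gives both $1-e^{-7z/6}\le\frac76b_v$ and $z\le2b_v\ln2$. The first two terms of $\psi_v$ therefore sum to at most $(\frac76+\gamma\ln2)b_v$. This is at most $\Lambda b_v$, because $\gamma(1-\ln2)\ge\frac16$. Hence
$$\psi_v\le\Lambda b_v+\Lambda(\theta y_v-b_v)=\beta y_v\le\beta Y_v. \qquad\square$$

It remains to bound the loss in Step 4. Define the constants

$$M=(K+1)(\Lambda+1)\Delta+\gamma,\qquad B_0=8M^2/\varepsilon^3 .$$

**Lemma 11** *If $B\ge B_0$, then every vertex $v$ satisfies $\Pr[v\text{ is served and }C>\beta B]\le\varepsilon y_v$.*

**Proof** Changing one variable $\tau_\sigma$ affects only the term of $\sigma$ in $C$ and the terms of its at most $K+1$ vertices. It therefore changes $C$ by at most $M$. Changing one coin also changes $C$ by at most $M$.

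Resampling $\tau_\sigma$ has no effect unless the old or the new value is at most $t$, which happens with probability at most $2tx_\sigma\le2x_\sigma$. Resampling the coin of $v$ has no effect unless $v$ lies in an active piece, which happens with probability at most $Y_v$. By the Efron–Stein inequality and (4),

$$\operatorname{Var}C\le\frac{M^2}{2}\Big(2\sum_\sigma x_\sigma+\sum_vY_v\Big)\le2M^2B .$$

As $M\le\varepsilon B/2$ and $\beta\geq1$, Lemma 10 and Chebyshev's inequality yield

$$\Pr[C>\beta B-M]\le\frac{2M^2B}{(\varepsilon B/2)^2}\le\varepsilon. \tag{6}$$

This proves the lemma if $y_v=1$. Otherwise $y_v=Y_v$. For a piece $\sigma\ni v$, let $C_\sigma$ be the value of $C$ after resampling $\tau_\sigma$. It is distributed as $C$, it is independent of the original $\tau_\sigma$, and $C\le C_\sigma+M$. By (6),

$$\Pr[\sigma\text{ is active and }C>\beta B]\le\Pr[\sigma\text{ is active}]\cdot\Pr[C_\sigma>\beta B-M]\le\varepsilon x_\sigma .$$

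A served vertex lies in an active piece, so summing over $\sigma\ni v$ gives the bound $\varepsilon Y_v=\varepsilon y_v$. $\square$

**Proof of Theorem 8** If $B<B_0$, every feasible solution covers fewer than $B_0$ vertices. We enumerate all vertex sets of cost at most $B$, take for each of them all hyperedges that it contains, and return the best solution found. This gives an optimal solution in polynomial time.

If $B\ge B_0$, we run Algorithm $\mathcal R$. Its output always costs at most $\beta B$. By (5) and Lemma 11, the output covers each vertex $v$ with probability at least $(\theta-\varepsilon)y_v$. By Lemma 9, its expected profit is at least

$$(\theta-\varepsilon)(1-2\varepsilon)\,\mathrm{OPT}\ge(\theta-2\varepsilon)\,\mathrm{OPT}.$$

The algorithm uses each $\tau_\sigma$ only through its comparisons with $t$ and $t'$. All probabilities involved can be approximated to polynomially many bits, and the resulting error can be absorbed in $\varepsilon$. $\square$

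## 4 GBMC with uniform costs and unbounded rank

The most profitable feasible hyperedge is always a $1/n$-approximation, since every vertex covered by an optimal solution lies in a feasible hyperedge. Without a bound on the rank, this is nearly the best possible.

**Theorem 12** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, GBMC has no randomized polynomial-time $n^{-(1-\varepsilon)}$-approximation algorithm, even when all costs are $1$ and all profits are in $\{0,1\}$.*

**Proof** Choose a rational $\delta\in(0,\frac14)$ with $\ln\frac1{1-\delta}\le\frac\varepsilon4\ln\frac1{2\delta}$, and apply Lemma 4 with $r=2$. Let $w=|W|$, which we may assume to be sufficiently large. Set

$$k=\lfloor\delta Q\rfloor,\qquad P=w^{\lceil4/\varepsilon\rceil},\qquad s=\left\lceil\frac{\ln P}{\ln(1/(2\delta))}\right\rceil .$$

Then $(2\delta)^s\le1/P$ and $(1-\delta)^s\ge\frac12P^{-\varepsilon/4}$.

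Draw $P$ independent, uniformly random $s$-tuples of colours. Say that $U\subseteq W$ spans a tuple if it spans all of its colours. For fixed $U$, the tuples are spanned independently, each with probability $(\mathrm{col}(U)/Q)^s$.

We build an instance in which all costs are $1$. Each vertex of $W$ becomes a *block* of $P+1$ vertices of profit $0$, and each of the $P$ tuples becomes a vertex of profit $1$. For each tuple and each choice of one edge of each of its $s$ colours, we create a hyperedge. It consists of the vertex of the tuple and the blocks of all endpoints of the chosen edges. There are at most $PR^{2s}$ hyperedges, which is polynomial in $w$. The budget is $(P+1)k+P$.

A solution is feasible exactly when it covers at most $k$ blocks. Hence $\mathrm{OPT}$ is the largest number of tuples spanned by a set of at most $k$ vertices of $W$.

If the formula is satisfiable, the set from part 1 of Lemma 4 spans at least $\frac12P^{1-\varepsilon/4}$ tuples in expectation. By Chebyshev's inequality, $\mathrm{OPT}\ge\frac14P^{1-\varepsilon/4}$ with probability $1-o(1)$.

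If the bound in part 2 of Lemma 4 holds, every $U$ with $|U|\le k$ has $\mathrm{col}(U)\le2\delta Q$. It therefore spans at most one tuple in expectation. By (1), it spans $6w$ or more tuples with probability at most $2^{-6w}$. A union bound over the at most $2^w$ sets shows that $\mathrm{OPT}<6w$ with probability $1-o(1)$.

Finally, $w\le P^{\varepsilon/4}$ and $n=P+(P+1)w\le3P^{1+\varepsilon/4}$, so $n^{1-\varepsilon}\le3P^{1-3\varepsilon/4}$. In the satisfiable case, an $n^{-(1-\varepsilon)}$-approximation algorithm thus has expected profit at least $\frac1{12}P^{\varepsilon/2}\ge12w$ for large $w$. Profits are at most $P$, so one of $O(P)$ independent runs reaches $6w$ with probability at least $9/10$. In the other case no run does. This places SAT in BPP. $\square$

## 5 Discussion

For fixed rank $\ell\ge3$ and fixed cost ratio, the loss of acyclic solutions in Example 1 is exactly the loss that polynomial-time algorithms must accept, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

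Three cases remain open. First, the threshold for graphs with uniform costs does not follow from our arguments. There $\Lambda=1$, Lemma 4 has no counterpart for $r=1$, and our rounding needs $\gamma\ge1$. Second, Theorem 3 holds for all $\beta$, but Theorem 8 matches it only for $\beta\le\Lambda/2$, and we do not know the trade-off for larger budgets. Third, our reduction is randomized. Derandomizing the sampling in Lemma 4 would give the lower bound for deterministic algorithms under $\mathrm{P}\ne\mathrm{NP}$.

## References

1. van Heuven van Staereling, I., de Keijzer, B., Schäfer, G.: The ground-set-cost budgeted maximum coverage problem. Journal version, Springer (2025)
2. Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In: STOC, pp. 954–961 (2017)
3. Borradaile, G., Heeringa, B., Wilfong, G.: The knapsack problem with neighbour constraints. *J. Discrete Algorithms* **16** (2012). arXiv:0910.0777
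4. Minzer, D., Zheng, K.Z.: Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991 (2025)
5. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: STOC (2001)
6. Lee, E., Manurangsi, P.: Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In: ITCS (2024). arXiv:2309.04099
7. Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In: STOC (2025). arXiv:2409.17831
8. Manurangsi, P.: A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems. *Inf. Process. Lett.* **145** (2019). arXiv:1807.00936
9. Kulik, A., Shachnai, H., Tamir, T.: Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Math. Oper. Res.* **38**(4) (2013). arXiv:1101.2940
10. Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. *Inf. Comput.* **96**(1) (1992)
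11. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
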